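# A FIRST ORDER PROOF OF THE CHUN–SHAPIRO THEOREM ON COVARIANCE MATRICES WITH A SPECIFIED MINIMIZER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a covariance matrix satisfying a smooth structural model is perturbed slightly, in a way that keeps the original parameter value stationary for the maximum likelihood or generalized least squares discrepancy function. Chun and Shapiro showed that this value is then the unique global minimizer, provided that it is an interior point, the Jacobian matrix has full column rank, and the estimator is consistent. We derive their theorem from one identity, obtained by subtracting the gradients at two points. The proof uses no Hessian matrix, second order optimality condition, convexity argument or implicit function theorem. It also bounds the displacement of the minimizer when stationarity is only approximate.

**Key words.** Covariance structures, misspecified models, minimum discrepancy estimation, normal equations, error bound.

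**AMS subject classifications.** 62H25, 90C26, 90C31

## 1. Introduction

A simulation study of a misspecified covariance structure needs a population matrix which violates the model, but whose best fitting parameter value is known. Cudeck and Browne [5] obtain one by perturbing a model matrix subject to the first order optimality conditions (see Lai [10] for a construction that includes mean structures). Since the fitting problem is usually nonconvex, it has to be shown that these conditions identify a global minimizer. For small perturbations this is Proposition 2.1 of Chun and Shapiro [4], the basic theoretical result behind their numerical procedure. The purpose of this note is to simplify its proof.

Consider a model $\Sigma(\theta)$, $\theta\in\Theta\subset\mathbb R^q$, whose values are positive definite symmetric $p\times p$ matrices. It is fitted to a positive definite matrix $S$ by minimizing $F(S,\Sigma(\theta))$ over $\Theta$. Throughout, $F$ is one of the Maximum Likelihood (*ML*) and Generalized Least Squares (*GLS*) functions

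$$F_{ML}(S,\Sigma)=\ln|\Sigma|-\ln|S|+\operatorname{Tr}[S\Sigma^{-1}]-p, \tag{1.1}$$

$$F_{GLS}(S,\Sigma)=\tfrac12\operatorname{Tr}\{[(S-\Sigma)W]^2\}, \tag{1.2}$$

where the weight $W$ is a fixed positive definite matrix or equals $S^{-1}$. We fix an interior point $\theta_0$ of $\Theta$ and write $\Sigma_0=\Sigma(\theta_0)$ and $S=\Sigma_0+X$, with $X$ symmetric.

The proof in [4] uses Hessian matrices to establish local optimality of $\theta_0$, on a neighborhood that must not shrink as $X$ varies. We bypass local optimality altogether. We take a global minimizer and subtract the gradient there from the gradient at $\theta_0$.

The two ingredients are classical. Comparing normal equations at two points is standard in the analysis of the Gauss–Newton method for small residual least squares; see Dennis and Schnabel [6, Section 10.2]. Ferreira, Gonçalves and Oliveira [9] prove local uniqueness of stationary points in that setting, and these works are the closest in method to ours. The second ingredient is that the *ML* equations are *GLS* equations with a weight depending on the parameter (cf. Browne [3]). Our observation is that the comparison tolerates such a weight, so that a single short computation proves all cases of the theorem.

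For fixed $W$ the theorem is also related to uniqueness of nearest points on manifolds [7, 8, 11]. For *ML*, the set of matrices with a given best fit is studied in [1] as a logarithmic Voronoi cell. No result from these works is needed below.

We write $s,\sigma,x$ for the vectors obtained by stacking the columns of $S,\Sigma,X$, and $\otimes$ for the Kronecker product. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm. We put $\Delta(\theta)=\partial\sigma(\theta)/\partial\theta$ and $\Delta=\Delta(\theta_0)$. Our smoothness assumption is that $\sigma(\theta)$ is differentiable near $\theta_0$, with

$$\Delta(\theta)-\Delta=O(\|\theta-\theta_0\|)\quad\text{as }\theta\to\theta_0. \tag{1.3}$$

This covers the twice continuously differentiable models of [4].

Section 2 contains the statement and the complete proof. Section 3 illustrates the assumptions, and Section 4 compares the argument with second order proofs.

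## 2. Theoretical Analysis

As in [4], we assume consistency in the following sense.

- (♣) If $S$ is close enough to $\Sigma_0$, then $F(S,\Sigma(\theta))$ attains its minimum over $\Theta$. Moreover, the minimizers tend to $\theta_0$ as $S\to\Sigma_0$, that is, any given neighborhood of $\theta_0$ contains all of them once $S$ is close enough to $\Sigma_0$.

Differentiating (1.1) or (1.2) in $\Sigma$ gives $dF=\operatorname{Tr}[A(\Sigma-S)A\,d\Sigma]$, where $A=\Sigma^{-1}$ for *ML* and $A=W$ for *GLS*. Hence, with $A$ evaluated at $(S,\Sigma(\theta))$,

$$\frac{\partial F(S,\Sigma(\theta))}{\partial\theta}=B_S(\theta)\,(\sigma(\theta)-s),\qquad\text{where } B_S(\theta)=\Delta(\theta)^T(A\otimes A). \tag{2.1}$$

The first order conditions at $\theta_0$, written $\Delta^T\mathbf g(x)=0$ in [4], are therefore $B_S(\theta_0)x=0$.

Let $Q$ be the value of $A\otimes A$ at $S=\Sigma=\Sigma_0$, which is a positive definite matrix. As $(S,\theta)\to(\Sigma_0,\theta_0)$ we have

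$$B_S(\theta)\to\Delta^TQ\qquad\text{and}\qquad B_S(\theta)-B_S(\theta_0)=O(\|\theta-\theta_0\|), \tag{2.2}$$

with a constant independent of $S$. This follows from (1.3), because for *GLS* the matrix $A$ is free of $\theta$ and continuous in $S$, while for *ML* it is free of $S$ and differentiable in $\theta$.

**PROPOSITION 2.1.** *Let $\theta_0$ be an interior point of $\Theta$, let (1.3) and (♣) hold, and let $\Delta$ have rank $q$, so that the smallest eigenvalue $\mu$ of $\Delta^TQ\Delta$ is positive. Then for all symmetric $X$ in some neighborhood $\mathcal U$ of $0$, and $S=\Sigma_0+X$, the function $F(S,\Sigma(\theta))$ attains its minimum over $\Theta$, and every minimizer $\hat\theta$ satisfies*

$$\|\hat\theta-\theta_0\|\le\frac{2}{\mu}\,\|B_S(\theta_0)x\|. \tag{2.3}$$

*In particular, if $X\in\mathcal U$ satisfies the first order conditions $B_S(\theta_0)x=0$, then $\theta_0$ is the unique minimizer over $\Theta$.*

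The last assertion is [4, Proposition 2.1].

*Proof.* By (♣), minimizers exist for small $X$. Let $\hat\theta$ be any of them and put $h=\hat\theta-\theta_0$. All limits below are taken as $X\to0$. By (♣), $h\to0$ uniformly in the choice of $\hat\theta$.

Thus for small $X$ the point $\hat\theta$ is interior, and the gradient (2.1) vanishes there: $B_S(\hat\theta)(\sigma(\hat\theta)-\sigma_0-x)=0$. Adding $B_S(\theta_0)x$ to both sides, we obtain

$$B_S(\theta_0)x=B_S(\hat\theta)\big(\sigma(\hat\theta)-\sigma_0\big)-\big[B_S(\hat\theta)-B_S(\theta_0)\big]x. \tag{2.4}$$

Since $\sigma(\hat\theta)-\sigma_0=\Delta h+o(1)\|h\|$, the first term on the right equals $\Delta^TQ\Delta h+o(1)\|h\|$ by (2.2). The second term is $O(\|x\|)\|h\|$, again by (2.2). Consequently

$$\|B_S(\theta_0)x\|\ \ge\ (\mu-o(1))\,\|h\|\ \ge\ \tfrac12\mu\|h\|$$

for all sufficiently small $X$, which is (2.3). $\square$

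## 3. Illustrations

The examples in this section play no part in the proof.

**3.1. Factor Analysis.** Consider the one-factor model $\Sigma=\Lambda\Lambda^T+\Psi$ with $p\ge3$, $\Lambda=(\lambda_1,\dots,\lambda_p)^T$ and $\Psi=\operatorname{diag}(\psi_1,\dots,\psi_p)$. Let $\Theta$ be a compact set on which $\lambda_1$ and all $\psi_j$ are positive, and let $\lambda_2\lambda_3\ne0$ at the interior point $\theta_0$. The classical formulas

$$\lambda_1=\sqrt{\sigma_{12}\sigma_{13}/\sigma_{23}},\qquad \lambda_j=\sigma_{1j}/\lambda_1\ \ (j\ge2),\qquad \psi_j=\sigma_{jj}-\lambda_j^2$$

recover $\theta$ smoothly from any model matrix near $\Sigma_0$. Hence $\Delta$ has rank $q$, and only $\theta_0$ is mapped to $\Sigma_0$.

Minimizers exist by compactness. Any limit point $\theta^*$ of minimizers as $S\to\Sigma_0$ has $F(\Sigma_0,\Sigma(\theta^*))=0$ by continuity, so $\theta^*=\theta_0$ and (♣) holds. Therefore $\theta_0$ is the unique minimizer for every sufficiently small $X$ satisfying the first order conditions. As in [4], these read $\operatorname{diag}(AXA)=0$ and $XA\Lambda_0=0$, with $A$ evaluated at $(S,\Sigma_0)$.

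**3.2. Role of the Assumptions.** Take *GLS* with $W=I$, $\Theta=[-\frac12,\frac12]$, $\theta_0=0$, and

$$\Sigma(\theta)=\operatorname{diag}(1+a(\theta),\,1+b(\theta)),\qquad X=\operatorname{diag}(0,t),\quad t>0,$$

where $a(0)=b(0)=b'(0)=0$. The objective $f(\theta)=F(S,\Sigma(\theta))$ satisfies $f'(0)=0$ and

$$f(\theta)-f(0)=\tfrac12\big(a(\theta)^2+b(\theta)^2\big)-t\,b(\theta). \tag{3.1}$$

Property (♣) holds in each case below. Indeed, $\Theta$ is compact, and for any $S$ the triangle inequality gives $|a(\hat\theta)|\le\|\sigma(\hat\theta)-\sigma_0\|\le2\|s-\sigma_0\|$.

(i) Let $a=\theta^3$ and $b=\theta^2$, so that $\Delta=0$. For every $t>0$, (3.1) is negative at small $\theta\neq0$. Thus the rank condition cannot be omitted.

(ii) Let $a=\theta$ and $b=|\theta|^{1+\alpha}$, with $0<\alpha<1$. Again (3.1) is negative at small $\theta\ne0$. Thus the bound in (1.3) cannot be relaxed to $O(\|\theta-\theta_0\|^\alpha)$.

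(iii) Let $a=\theta$ and $b=\theta^4\sin(\theta^{-2})$, with $b(0)=0$. Then $|b'(\theta)|\le3|\theta|$, so by Proposition 2.1 the unique minimizer is $0$ for small $t$. However, as $\theta\to0$,

$$f'(\theta)/\theta=1+2t\cos(\theta^{-2})+o(1),\qquad f''(\theta)=4t\,\theta^{-2}\sin(\theta^{-2})+O(1).$$

So $f$ has no second derivative at $0$ and is not convex on any neighborhood of $0$.

## 4. Discussion

The proof in [4] computes the Hessian of the discrepancy function in $\sigma$, transfers it to $\theta$, and shows that it stays positive definite under perturbation. It then applies second order sufficient conditions on a neighborhood independent of the perturbation, and reaches a contradiction with consistency. That independence is stated there without proof; it follows from joint continuity of the Hessian in $(S,\theta)$. One can reorganize the argument through local strict convexity or the implicit function theorem, but both versions still require the Hessian and its joint continuity.

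Identity (2.4) replaces these steps. The only fact from optimization that we use is that the gradient vanishes at an interior minimizer, and $\Delta^TQ\Delta$ enters only as the Gram matrix of the columns of $\Delta$. Case (iii) of Section 3.2 shows that the second order argument is not implicitly present, since the proof applies where neither a Hessian at $\theta_0$ nor local convexity is available.

The bound (2.3) may also be useful in computation, where the first order conditions are met only up to a tolerance. As in [4], the theorem gives no numerical size for $\mathcal U$, which depends on the global behavior of the model through (♣).
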